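\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title{Non-separable Models without Monotonicity:\\
Optimal Estimation When Only the Structural Function Is Smooth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast the distribution of a potential outcome can be
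estimated in the non-separable model $Y=\Gamma(T,X,A)$ when the only smoothness
condition is that each individual response is $\beta$-H\"older in the treatment,
$\beta>1$. The heterogeneity $A$ is unrestricted. Responses may therefore cross,
and quantile curves may be no smoother than Lipschitz. For a $d$-dimensional
treatment, an $m$-dimensional outcome, a known generalized propensity and
$\delta=d/\beta$, the minimax Wasserstein risk at a given treatment level is of
order $n^{-1/(2+\delta)}+n^{-1/(m+d)}$. Averaged over treatment levels, it is of
order
\[
n^{-\frac{1}{2+\delta}}+n^{-\frac{1}{m+\delta}}+n^{-\frac{2+d-\delta}{2(m+2d-\delta)}},
\]
up to a logarithmic factor if $m=2$ or $(m,\delta)=(3,1)$. With a scalar treatment
and outcome, crossing costs nothing. Under density bounds, a doubly robust
multiresolution estimator recovers quantiles and group marginal effects at the
optimal rates for a $\beta$-smooth regression and its derivative, and it delivers
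valid confidence sets for quantiles. With two or more treatments, the regression
rate is lost beyond an explicit level of smoothness.

\bigskip
\noindent\textbf{Keywords:} Continuous treatment, Double robustness, Minimax rate,
Non-separable models, Quantile treatment effect, Random coefficients, Wasserstein
distance

\medskip
\noindent\textbf{JEL codes:} C14, C21
\end{abstract}

\section{Introduction}\label{sec:intro}

Non-separable models are used because people respond to a treatment in different
ways. Someone who is ahead at one treatment level may be behind at another.
Identification theory allows for this. Potential outcome distributions and local
averages of marginal effects are identified without monotonicity and with
multi-dimensional unobservables \citep{AM05,HM07,IN09,S15,SUZ19}. Estimation
theory is narrower, because it assumes that a reduced-form object, such as the
conditional distribution or quantile function, is smooth in the treatment.
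Smoothness of individual responses does not imply this. Indeed, if the quantile
curves are smooth, then the same distributions are generated by a smooth model
with one monotone unobservable, as in \citet{M03}. To our knowledge, the
attainable accuracy in the model that the identification results describe has
not been determined.

This paper determines it. Let $P_t$ be the law of $Y(t)=\Gamma(t,X,A)\in\R^m$ for
$t\in\R^d$. Besides unconfoundedness and overlap, we assume only that the maps
$t\mapsto\Gamma(t,x,a)$ lie in a H\"older ball of order $\beta>1$. We obtain the
minimax rate for $P_t$ in Wasserstein distance, at a fixed $t$ and on average over
$t$. The benchmark is the regression rate $n^{-\beta/(2\beta+d)}$, which applies to
the mean of $Y(t)$ and to smooth quantile curves \citep{St80,St82,C91}. For a
scalar outcome the findings are as follows.
\begin{itemize}
\item With one treatment, the regression rate is attainable for every $\beta$.
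Under upper and lower density bounds it is also attainable for each quantile,
although the quantile curve need not be differentiable. Methods that estimate the
distribution function one threshold at a time cannot improve on $n^{-1/3}$.
\item With $d\geq2$ treatments, the regression rate is attainable at a fixed $t$ if
and only if $\beta\leq d/(d-1)$. Beyond this level the rate stays at
$n^{-1/(d+1)}$.
\item On average over $t$, the regression rate survives up to a higher threshold,
which is $2+\sqrt2$ for $d=2$. Above it a new exponent appears. The average problem
can thus be polynomially easier than the problem at any single $t$.
\end{itemize}

The estimators rest on one observation. After the outcome is blurred at resolution
$b$, an individual response cannot produce oscillations in $t$ on scales much
shorter than $b$. A suitable kernel with bandwidth $h\leq b$ then has very small
bias, whether or not responses cross. We therefore use a separate treatment
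bandwidth for each outcome resolution. For the average risk we also use the fact
that $P_t$ is a \emph{positive} mixture of smooth responses, which links distant
treatment levels.

Three lines of work are related. The first estimates the effects of a continuous
treatment. \citet{K17}, \citet{CL20} and \citet{BK22} study means, which inherit
the smoothness of $\Gamma$, so our problem does not arise for them. \citet{HM09}
estimate local average derivatives through smooth conditional quantiles. The second
line gives minimax rates for conditional distributions. For a scalar outcome,
\citet{DMP23} obtain $n^{-H/(2H+d)}$ when $t\mapsto P_t$ is $H$-H\"older in
Wasserstein distance; see also \citet{PMK26}. That notion stops at $H=1$ and gives
$n^{-1/(2+d)}$ in our model. Our rates are polynomially faster for every $\beta>1$.
Higher-order results assume a smooth monotone generator \citep{SZ24} or a smooth
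conditional density, possibly on a moving manifold \citep{TY25}. The first two
terms of our average rate have formal counterparts in \citet{TY25}, and the third
has none. The last line concerns random coefficients \citep{BH92,HKM10}. Its target
is the law of the individual responses, which is not identified here.

Our starting point is \citet{SUZ19}. They identify the quantile partial derivative
under differentiability of $\Gamma$ and further regularity conditions, and they
develop doubly robust inference with high-dimensional controls. The present paper
differs in three ways. First, their estimation theory requires three treatment
derivatives of the conditional distribution function, whereas we require none.
Second, we prove matching lower bounds and allow vector treatments and outcomes.
Third, we reach the optimal derivative rate for marginal effects averaged over a
range of ranks. On the other hand, they construct their nuisance estimators, and we
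take ours as inputs. The two sets of smoothness conditions are not nested.

Several tools are borrowed. Flat-top kernels are studied by \citet{PR99}. That
superpositions of lines have their spectrum in a cone is familiar from tomography
\citep{RL81}. Multiresolution treatments of Wasserstein loss appear in \citet{NB22}
and \citet{TY25}. Our analysis of the mixture likelihood follows \citet{vdG96} and
\citet{RPM05}. The lower bounds adapt phase mixing from kinetic theory
\citep[e.g.,][]{MV11} and wave packets from harmonic analysis
\citep[e.g.,][]{Tao04}.

Section \ref{sec:model} sets up the model and shows how rough its reduced form can
be. Section \ref{sec:est} contains the estimators and the minimax theorems, Section
\ref{sec:inf} treats confidence sets, and Section \ref{sec:con} lists what remains
open. All proofs are in the two appendices.

We write $\PP_n$ for the sample average and $\PP$ or $\E$ for expectation. The
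Euclidean or operator norm is $|\cdot|$, $\br z=1+|z|$, $e_1$ is the first unit
vector, and $\cF$ is the Fourier transform. The norm $\|\cdot\|_q$ refers to
Lebesgue measure and $\|\cdot\|_{\PP,2}$ to the law of the data. For a kernel $g$ on
$\R^k$ we put $g_b=b^{-k}g(\cdot/b)$. The Wasserstein distance $W_1(P,Q)$ is the
supremum of $\int g\,d(P-Q)$ over $1$-Lipschitz $g$. The symbols $\lesssim$ and
$\asymp$ hide constants and hold for all large $n$. These constants depend only on
$d$, $m$, $\beta$, the constants in the assumptions and the fixed kernels. In
particular, they do not depend on the dimension of $X$, which may grow with $n$.

\section{Model and Parameters of Interest}\label{sec:model}

The data are $n$ independent copies of $W=(Y,T,X)$, where
\[
Y=\Gamma(T,X,A)\in\R^m,\qquad T\in\cS=[0,1]^d ,
\]
and $\Gamma$ is measurable. The controls $X$ and the unobservable $A$ take values
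in arbitrary standard Borel spaces. Fix $\beta>1$ and $L>0$, let $k_\beta$ be the
largest integer strictly below $\beta$, and put $\delta=d/\beta$. Let $\cH$ consist
of the maps $\gamma:\R^d\to\R^m$ with
\[
|D^k\gamma|\leq L\quad(0\leq k\leq k_\beta),\qquad
|D^{k_\beta}\gamma(s)-D^{k_\beta}\gamma(t)|\leq L|s-t|^{\beta-k_\beta}.
\]

\begin{ass}\label{ass:model}
\begin{enumerate}
\item $A$ is independent of $T$ given $X$.
\item The conditional density $f_t(x)$ of $T$ given $X=x$ satisfies
$\underline C\leq f_t(x)\leq1/\underline C$ for $t\in\cS$, where
$\underline C\in(0,1)$.
\item $\Gamma(\cdot,x,a)\in\cH$ for every $(x,a)$.
\end{enumerate}
\end{ass}

Nothing is assumed about the dependence of $\Gamma$ on $(x,a)$, and $Y$ need not
have a density. A smooth response defined only near $\cS$ can be multiplied by a
cutoff function, at the cost of a constant factor in $L$. We do this without
comment in examples. Rescaling $Y$ shows that the value of $L$ does not affect
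Wasserstein rates. The first two parts of the assumption give, for bounded $G$,
\begin{equation}\label{eq:ipw}
\E\bigl[G(T,X,Y)/f_T(X)\bigr]=\int_{\cS}\E\,G(s,X,Y(s))\,ds .
\end{equation}

Our main parameter is the law $P_t$ of $Y(t)=\Gamma(t,X,A)$ for
$t\in\cT=[1/4,3/4]^d$. When $m=1$, let $\alpha(t,u)=\PP(Y(t)\leq u)$ and let
$q_\tau(t)$ be the $\tau$-quantile of $P_t$. In that case $W_1$ is the $L^1$
distance between quantile functions. When $d=m=1$, we also consider the marginal
effect for a range of ranks,
\[
\Delta(\tau_1,\tau_2)=\E\bigl[\partial_t\Gamma(t,X,A)\bigm|
q_{\tau_1}(t)<Y(t)\leq q_{\tau_2}(t)\bigr].
\]
Under the conditions of \citet[Theorem 2.1]{SUZ19}, this is the average of
$\partial_tq_\tau(t)$ over $\tau\in(\tau_1,\tau_2)$. The next result shows that
$\partial_tq_\tau(t)$ itself may fail to exist, even in the simplest model with
crossing responses.

\begin{thm}\label{thm:rough}
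Let $d=m=1$. Consider the models $Y(t)=A_1+A_2t$ in which $(A_1,A_2)$ is independent
of $(T,X)$, $|A_1|\leq3$, $A_2\in\{-1,1\}$, and each $Y(t)$, $t\in[0,1]$, has a
density that is at most $1/3$ everywhere and at least $1/12$ on $[-2,2]$.
\begin{enumerate}
\item Every $\frac12$-Lipschitz function $\theta$ on $[0,1]$ with $\theta(0)=0$ is
the median curve $q_{1/2}(\cdot)$ of such a model.
\item Fix $t\in\cT$. Under Assumption \ref{ass:model}.2, any estimator of
$\alpha(t,0)$ that uses only $(1\{Y_i\leq0\},T_i,X_i)_{i\leq n}$ has maximal mean
absolute error $\gtrsim n^{-1/3}$ over these models.
\end{enumerate}
\end{thm}

Two remarks follow. First, the responses here are linear, so no amount of
structural smoothness restores the usual reduced-form conditions. Second, part 2
covers distribution regression \citep{CFM13} and its doubly robust versions before
rearrangement, whatever their kernels and nuisance estimators. A faster method has
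to combine information across thresholds.

\section{Estimation}\label{sec:est}

We use two kernels. The treatment kernel $K$ is a real, even Schwartz function on
$\R^d$ with $\cF K=1$ on the ball of radius $2L$. The outcome kernel $\varphi$ is an
even Schwartz probability density on $\R^m$ such that
\begin{equation}\label{eq:phi}
\cF\varphi\text{ is supported in the unit ball},\qquad
\varphi(y)\leq e^{|y-y'|}\varphi(y')\quad\text{for all }y,y'.
\end{equation}
For example, take $\varphi$ proportional to $g^2*e^{-|\cdot|}$, where $g\neq0$ is a
real, even Schwartz function with $\cF g$ supported in the ball of radius $1/2$.
The blurred density at resolution $b$ is
\[
p_b(t,y)=(\varphi_b*P_t)(y)=\E\,\varphi_b(y-Y(t)).
\]
The procedure has two stages.
\begin{enumerate}
\item Estimate $p_b$ for $b=1,\frac12,\frac14,\dots$, by a local average or by
maximum likelihood over mixtures.
\item Choose the distribution whose blurred densities best fit these estimates.
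\end{enumerate}
Section \ref{sec:q} adapts the construction to quantiles and marginal effects.

Nuisance estimators are computed from an independent auxiliary sample, and we
condition on that sample throughout. We let $\hat f$ be any estimator of $f$ with
values in $[\underline C,1/\underline C]$, and put
$\eps_f=\sup_{s\in\cS}\|\hat f_s(X)-f_s(X)\|_{\PP,2}$. If the assignment mechanism
is known, we take $\hat f=f$ and $\eps_f=0$.

\subsection{The First Stage Estimation}

Fix $b\leq1$ with $N_b:=nb^{m+\delta}\geq1$, and put $\eta_b=N_b^{-1/(2+\delta)}$.

\subsubsection{Local Averaging and Mixture Likelihood}

The local estimator is
\[
\hat p_b(t,y)=\PP_n\Bigl[\frac{K_h(T-t)\,\varphi_b(y-Y)}{\hat f_T(X)}\Bigr],
\qquad h=\min\{b,(b\eta_b)^{1/\beta}\}.
\]
For the mixture estimator, let $\cN\subset\cH$ be a smallest $b\eta_b$-net of $\cH$
in the supremum norm on $\cS$. Let $\mathcal M$ be the convex hull of the functions
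$(t,y)\mapsto\varphi_b(y-\gamma(t))$, $\gamma\in\cN$. With $g_0$ the probability
density proportional to $\br y^{-m-1}$, set
\[
\tilde p_b\in\argmax_{p\in\mathcal M}\ \PP_n\Bigl[\frac1{\hat f_T(X)}
\int\log\{p(T,y)+g_0(y)\}\,\{\varphi_b(y-Y)+g_0(y)\}\,dy\Bigr].
\]
The background density $g_0$ controls the likelihood ratios, so that no density
condition on $P_t$ is needed.

\subsubsection{Asymptotic Properties of the First Stage Estimators}

The bias of $\hat p_b$ is controlled one individual at a time.

\begin{lem}\label{lem:key}
Let $G:\R^m\to\R$ be bounded, and suppose that its first partial derivatives are
Schwartz functions with Fourier transforms supported in the unit ball. Let
$\gamma\in\cH$, $t\in\R^d$, $y\in\R^m$, $0<h\leq b\leq1$ and
$z(s)=(y-\gamma(s))/b$. Then, with constants that also depend on $G$,
\begin{equation}\label{eq:key0}
\Bigl|\int_{\R^d}K_h(s-t)G(z(s))\,ds-G(z(t))\Bigr|
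\lesssim\frac{h^\beta}{b}\,\br{z(t)}^{-m-1}.
\end{equation}
If $d=m=1$, then also
\begin{equation}\label{eq:key1}
\Bigl|\int_{\R}K_h(s-t)\gamma'(s)G(z(s))\,ds-\gamma'(t)G(z(t))\Bigr|
\lesssim h^{\beta-1}.
\end{equation}
\end{lem}

The H\"older norm of $G(z(\cdot))$ can be of order $b^{-\beta}$, so the usual bias
bound is $(h/b)^\beta$, which is useless at $h=b$. Lemma \ref{lem:key} replaces it
by $h^\beta/b$. The reason is that the linear part of $\gamma$ causes no bias at
all.

\begin{thm}\label{thm:first}
Suppose Assumption \ref{ass:model} holds. Let $\lambda_b=\log^{1/2}(eN_b)$ if
$\delta=2$ and $\lambda_b=1$ otherwise. Then
\begin{align}
\sup_{t\in\cT}\E\|\hat p_b(t,\cdot)-p_b(t,\cdot)\|_1
&\lesssim\eta_b+(nb^{m+d})^{-1/2}+\eps_f,\label{eq:loc}\\
\E\int_{\cS}\|\tilde p_b(t,\cdot)-p_b(t,\cdot)\|_1\,dt
&\lesssim\eta_b+\lambda_bN_b^{-1/4}+\eps_f.\label{eq:mix}
\end{align}
\end{thm}

Apart from $\lambda_b$, the middle terms of the two bounds coincide at
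\[
b_*=n^{-1/(m+2d-\delta)}.
\]
The local bound is better at coarser resolutions and the mixture bound at finer
ones.

\subsection{The Second Stage Estimation}

Let $b_j=2^{-j}$, and let $\check p_j$ be a first stage estimator of $p_{b_j}$ for
$j=0,\dots,J$. Let $\hat P_t$ minimize, to within $1/n$, the convex criterion
\begin{equation}\label{eq:second}
Q\mapsto\sum_{j=0}^Jb_j\,\|\varphi_{b_j}*Q-\check p_j(t,\cdot)\|_1
\end{equation}
over probability measures on $\{|y|\leq L\}$. Searching a countable dense set makes
the choice measurable.

To state optimality, fix any known law of $(T,X)$ that satisfies Assumption
\ref{ass:model}.2, and define
\[
\mathcal R_n(t)=\inf_{\hat P}\sup\E\,W_1(\hat P_t,P_t),\qquad
\overline{\mathcal R}_n=\inf_{\hat P}\sup\E\int_{\cT}W_1(\hat P_t,P_t)\,dt .
\]
The infima run over all estimators, and the suprema over all $(\Gamma,A)$ allowed
by Assumption \ref{ass:model}. Put
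\[
\rho_1=n^{-\frac1{2+\delta}}=n^{-\frac{\beta}{2\beta+d}},\qquad
\rho_2=n^{-\frac1{m+\delta}},\qquad
\rho_3=n^{-\frac{2+d-\delta}{2(m+2d-\delta)}}.
\]

\begin{thm}\label{thm:point}
For all $d,m\geq1$, $\beta>1$ and $t\in\cT$,
\[
\mathcal R_n(t)\asymp\rho_1+n^{-1/(m+d)}.
\]
The rate is attained by \eqref{eq:second} with $\check p_j=\hat p_{b_j}$ and the
largest $J$ such that $nb_J^{m+d}\geq1$. The lower bound $n^{-1/(m+d)}$ holds even
if all responses are known to be linear in $t$.
\end{thm}

\begin{thm}\label{thm:int}
Let $\ell_n=\log^{3/2}n$ if $m=2$ or $(m,\delta)=(3,1)$, and $\ell_n=1$ otherwise.
For all $d,m\geq1$ and $\beta>1$,
\[
\rho_1+\rho_2+\rho_3\ \lesssim\ \overline{\mathcal R}_n\ \lesssim\
\ell_n(\rho_1+\rho_2+\rho_3).
\]
The upper bound is attained by \eqref{eq:second} with $\check p_j=\hat p_{b_j}$ for
$b_j\geq b_*$, $\check p_j=\tilde p_{b_j}$ for $b_j<b_*$, and the largest $J$ such
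that $N_{b_J}\geq1$.
\end{thm}

If $f$ is estimated, the proofs show that both upper bounds increase by at most a
constant multiple of $\eps_f$.

We make three comments, for a scalar outcome. First, $\rho_2\leq\rho_1$ in this
case and there is no logarithmic gap. If $d=1$, both risks are of order $\rho_1$.
Second, if $d\geq2$, then $\mathcal R_n(t)\asymp\rho_1$ exactly when
$\beta\leq d/(d-1)$. Also $\rho_3\leq\rho_1$ is equivalent to
$\delta^2-(d+2)\delta+2d-2\leq0$, so $\overline{\mathcal R}_n\asymp\rho_1$ exactly
when
\[
\beta\leq\frac{d\,\bigl(d+2+\sqrt{d^2-4d+12}\bigr)}{4(d-1)} .
\]
This threshold is $2+\sqrt2$ for $d=2$ and $3$ for $d=3$. As $\beta\to\infty$, the
exponent of $\overline{\mathcal R}_n$ tends to $(d+2)/(4d+2)$, while the regression
exponent tends to $1/2$. Table \ref{tab} gives examples. Third, the term $\rho_3$
comes from crossing. The least favorable population consists of many small groups
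with different slopes. A disturbance within one group is too faint to detect, but
the disturbances of all groups overlap and add up.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\hline
$(d,\beta)$ & Lipschitz theory & Fixed $t$ & Average over $t$ & Mean regression\\
\hline
$(1,3)$ & $1/3$ & $3/7$ & $3/7$ & $3/7$\\
$(2,3)$ & $1/4$ & $1/3$ & $3/8$ & $3/8$\\
$(2,4)$ & $1/4$ & $1/3$ & $7/18$ & $2/5$\\
$(3,6)$ & $1/5$ & $1/4$ & $9/26$ & $2/5$\\
\hline
\end{tabular}
\caption{Exponents $a$ of the rates $n^{-a}$ for $m=1$. The Lipschitz column is the
rate implied by \citet{DMP23}. The next two are from Theorems \ref{thm:point} and
\ref{thm:int}.}\label{tab}
\end{table}

\subsection{Quantile and Marginal Effects}\label{sec:q}

From now on $d=m=1$, $t\in\cT$ is fixed, and $\mathcal I\subset(0,1)$ is a compact
interval. Let $\phi_{s,u}(x)=\PP(Y(s)\leq u\mid X=x)$, which is a version of
$\PP(Y\leq u\mid T=s,X=x)$. Let $\hat\phi$ be an estimator of it, and put
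$\eps_\phi=\sup_{s\in\cS,u}\|\hat\phi_{s,u}(X)-\phi_{s,u}(X)\|_{\PP,2}$.

\begin{ass}\label{ass:dens}
\begin{enumerate}
\item $P_t(B)\leq|B|/\underline C$ for every interval $B$.
\item $P_t(B)\geq\underline C|B|$ for every interval $B$ contained in the
$\underline C$-neighborhood of $\{q_\tau(t):\tau\in\mathcal I\}$.
\end{enumerate}
\end{ass}

\begin{ass}\label{ass:pilot}
For all $s\in\cS$ and $x$, the map $u\mapsto\hat\phi_{s,u}(x)$ is the distribution
function of a law on $[-L,L]$. The map $u\mapsto\E\hat\phi_{s,u}(X)$ is
$1/\underline C$-Lipschitz.
\end{ass}

Assumption \ref{ass:dens} concerns one treatment level only, and it allows a
discontinuous density. Assumption \ref{ass:pilot} can be enforced by construction.
It does not require $\hat\phi$ to be consistent.

Our targets are functions of
\[
\Theta_0(u)=\alpha(t,u)\quad\text{and}\quad
\Theta_1(u)=\E\bigl[\partial_t\Gamma(t,X,A)\,1\{Y(t)\leq u\}\bigr].
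\]
Let $\Phi(z)=\int_{-\infty}^z\varphi$. Set $G_{0,0}=\Phi$,
$G_{1,0}(z)=\int_{-\infty}^z\Phi$, and
\[
G_{r,j}(z)=G_{r,0}(z)-2^rG_{r,0}(z/2),\qquad r\in\{0,1\},\ j\geq1 .
\]
Take $h=n^{-H}$ with $H\in(0,1/2)$. Let $h_j=2^{-j}h$, and let $J$ now be the first
index with $h_J\leq n^{-1/2}$. Define
\[
\Psi_{r,j,u}(s,y)=\frac1{h_j}K^{(r)}\Bigl(\frac{s-t}{h_j}\Bigr)
G_{r,j}\Bigl(\frac{u-y}{h_j}\Bigr),\qquad
\hat\mu_{r,j,u}(s,x)=\int\Psi_{r,j,u}(s,y)\,d_y\hat\phi_{s,y}(x),
\]
and the doubly robust scores and estimators
\[
\Pi_{r,j,u}(W)=\frac{\Psi_{r,j,u}(T,Y)-\hat\mu_{r,j,u}(T,X)}{\hat f_T(X)}
+\int_{\cS}\hat\mu_{r,j,u}(s,X)\,ds,\qquad
\hat\Theta_r(u)=\sum_{j=0}^J\PP_n\Pi_{r,j,u}.
\]
The score $\Pi_{0,0,u}$ is a smoothed analogue of the one in \citet{SUZ19}. The
terms with $j\geq1$ correct its bias, using observations that are ever closer to
$(t,u)$ in both coordinates. Finally, let
\[
\hat q_\tau(t)=\inf\{u\in[-L,L]:\hat\Theta_0(u)\geq\tau\}\wedge L,\qquad
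\hat\Delta(\tau_1,\tau_2)=
\frac{\hat\Theta_1(\hat q_{\tau_2}(t))-\hat\Theta_1(\hat q_{\tau_1}(t))}{\tau_2-\tau_1}.
\]

\begin{thm}\label{thm:q}
Suppose Assumptions \ref{ass:model}--\ref{ass:pilot} hold. For $r\in\{0,1\}$,
\[
\hat\Theta_r(u)-\Theta_r(u)=(\PP_n-\PP)\Pi_{r,0,u}+R_r(u),
\]
where $\E\sup_{|u|\leq L}|(\PP_n-\PP)\Pi_{r,0,u}|\lesssim(nh^{2r+1})^{-1/2}$ and
\[
\E\sup_{|u|\leq L}|R_r(u)|\lesssim
h^{\beta-r}+n^{-1/2}\log^2n+(h^{-r}+\log n)\,\eps_f\eps_\phi .
\]
If $H=1/(2\beta+1)$ and $\eps_f\eps_\phi\log n=O(n^{-\beta/(2\beta+1)})$, then, for
fixed $\tau_1<\tau_2$ in $\mathcal I$,
\[
\sup_{\tau\in\mathcal I}|\hat q_\tau(t)-q_\tau(t)|
=O_p\bigl(n^{-\frac{\beta}{2\beta+1}}\bigr),\qquad
\hat\Delta(\tau_1,\tau_2)-\Delta(\tau_1,\tau_2)
=O_p\bigl(n^{-\frac{\beta-1}{2\beta+1}}\bigr).
\]
\end{thm}

The nuisance condition is void when $f$ is known. If $\hat\phi$ converges only at
the cube-root rate suggested by Theorem \ref{thm:rough}, then
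$\eps_f=O(n^{-1/6})$ suffices for every $\beta$. The models of Theorem
\ref{thm:rough} satisfy Assumptions \ref{ass:model}.3 and \ref{ass:dens} for every
$\beta$, with $\mathcal I=\{1/2\}$. So, with $f$ known, their merely Lipschitz
median curves can be estimated at rates arbitrarily close to $n^{-1/2}$.

\begin{thm}\label{thm:sharp}
Suppose that $f$ is known, $L$ is large enough and $\underline C$ is small enough.
\begin{enumerate}
\item Under Assumptions \ref{ass:model} and \ref{ass:dens}, no estimator of
$q_\tau(t)$ or $\Delta(\tau_1,\tau_2)$ converges uniformly at a faster rate than
the one in Theorem \ref{thm:q}.
\item If Assumption \ref{ass:dens}.1 is dropped and $\mathcal I=\{1/2\}$, no
estimator of $q_{1/2}(t)$ converges uniformly at a faster rate than $n^{-1/3}$,
even if all responses are linear.
\end{enumerate}
\end{thm}

The upper density bound therefore matters for single quantiles, although it plays
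no role in Theorems \ref{thm:point} and \ref{thm:int}.

\section{Inference}\label{sec:inf}

The density of $Y(t)$ need not be continuous at $q_\tau(t)$, so we do not linearize
$\hat q_\tau(t)$. We invert a test instead. Let $\hat\Sigma(u)$ be $h$ times the
sample variance of $\Pi_{0,0,u}$, let $z_a$ be the $(1-a/2)$-quantile of the
standard normal law, and define
\[
\mathcal C_n=\Bigl\{u\in[-L,L]:\ \sqrt{nh}\,|\hat\Theta_0(u)-\tau|
\leq z_a\hat\Sigma(u)^{1/2}\Bigr\}.
\]

\begin{thm}\label{thm:inf}
Suppose Assumptions \ref{ass:model}--\ref{ass:pilot} hold. Let $\tau\in\mathcal I$
and $q=q_\tau(t)$. Suppose also that $H\in(1/(2\beta+1),1/2)$,
$\sqrt{nh}\,\eps_f\eps_\phi\log n\to0$, and
$\E[\phi_{t,q}(X)\{1-\phi_{t,q}(X)\}]\geq\underline C$. Then
\[
\sqrt{nh}\,\{\hat\Theta_0(q)-\tau\}/\hat\Sigma(q)^{1/2}\rightsquigarrow N(0,1),
\qquad\PP(q\in\mathcal C_n)\to1-a,
\]
and the diameter of $\mathcal C_n$ is $O_p((nh)^{-1/2})$.
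\end{thm}

The result holds along any sequence of models that satisfies the conditions with
common constants. The bandwidth undersmooths relative to the smoothness of
$\Gamma$. The correction terms remove a bias that can be of order $h$, and they do
not affect the asymptotic variance.

\section{Conclusion}\label{sec:con}

Smoothness of individual responses is enough for a minimax theory of
non-separable models with unrestricted heterogeneity. With one treatment and one
outcome, the familiar rates and valid inference survive crossing, provided that
information is combined across resolutions of the outcome. With several
treatments, crossing can lower the exponent, by the amounts in Theorems
\ref{thm:point} and \ref{thm:int}. Some questions remain open. Our tuning uses
$\beta$ and $L$. The mixture estimator searches over a net of exponential size.
Theorem \ref{thm:int} leaves a logarithmic gap when $m=2$ or $(m,\delta)=(3,1)$.
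Finally, we do not claim that the dependence on the nuisance errors is optimal.

\appendix
\bigskip
\begin{center}{\LARGE Appendix}\end{center}

\section{Proofs of the Main Results}

We use the following standard facts. The first three are from \citet{VW96}.
\begin{itemize}
\item[(F1)] For $0<\epsilon\leq2$, the class $\cH$ contains an $\epsilon$-net for the
supremum norm on $\cS$ whose log-cardinality is $\lesssim\epsilon^{-\delta}$
(Theorem 2.7.1).
\item[(F2)] If every $g$ in a finite class $\mathcal G$ has $|g|\leq B$ and
$\PP g^2\leq S^2$, and $\Lambda=\log(1+|\mathcal G|)$, then
$\E\max_{\mathcal G}|(\PP_n-\PP)g|\lesssim S\sqrt{\Lambda/n}+B\Lambda/n$ (Lemmas
2.2.9 and 2.2.10).
\item[(F3)] If $g_u$ is pointwise continuous and monotone in $u$ and has envelope
$F$, then $\E\sup_u|(\PP_n-\PP)g_u|\lesssim\|F\|_{\PP,2}/\sqrt n$. Indeed, the
subgraphs are nested, so Theorems 2.6.7 and 2.14.1 apply.
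\item[(F4)] Suppose that the Kullback--Leibler divergence or squared Hellinger
distance between two laws of $W$ is at most $c/n$ for a small $c$. Then, under one
of the two laws, any estimator errs by at least half the distance between their
parameters with probability bounded away from zero \citep[Theorem 2.2]{Ts09}.
\end{itemize}
We also use $\br{z+z'}^{-1}\leq\br z^{-1}\br{z'}$. Since $K$ is Schwartz, for
$t\in\cT$ the integrals of $|K_h(s-t)|$ and $|\nabla K_h(s-t)|$ over $s\notin\cS$
are $O(h^k)$ for every $k$. We call this the tail bound.

\begin{proof}[Proof of Theorem \ref{thm:rough}]
For part 1, let $A_2=\pm1$ with equal probability. Given $A_2=-1$, let $A_1$ be
uniform on $[-3,3]$. Given $A_2=1$, let $A_1$ have the distribution function $F$
determined by
\[
F(\theta(t)-t)=\{3-\theta(t)-t\}/6,\qquad t\in[0,1],
\]
and by linear interpolation to $F(-3)=0$ and $F(3)=1$. The map $\theta(t)-t$
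decreases from $0$ to a point of $[-3/2,-1/2]$. On its range,
$F'=(1+\theta')/\{6(1-\theta')\}\in[1/18,1/2]$ almost everywhere, and the two linear
pieces have slopes in $(0,1/2]$. The density bounds follow. Moreover,
\[
\alpha(t,\theta(t))=\tfrac12F(\theta(t)-t)+\tfrac12\{\theta(t)+t+3\}/6=\tfrac12 .
\]

For part 2, let $A_2=-1$, so that $\alpha(s,0)=\PP(A_1\leq s)$. Let this function on
$[-3,3]$ be either $(s+3)/6$ or $(s+3)/6+(h-|s-t|)_+/12$. Both models are allowed.
The divergence between the two laws of $(1\{Y\leq0\},T,X)$ is $\lesssim h^3$, and the
targets differ by $h/12$. Apply (F4) with $h=cn^{-1/3}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Put $z=z(t)$ and $V=(h/b)D\gamma(t)$, so that $|V|\leq L$. We first show that if $p$
is a polynomial and $g$ is $G$ or a partial derivative of $G$ of any order, then
\begin{equation}\label{eq:repro}
\int K(v)p(v)g(z-Vv)\,dv=p(0)g(z).
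\end{equation}
For $|\xi|\leq1$, the function $\cF K$ equals one near $V^\top\xi$, so
$\int K(v)p(v)e^{-i\xi\cdot Vv}dv=p(0)$. Fourier inversion gives \eqref{eq:repro}
when $g$ is a derivative. The case $g=G$ then follows from
$G(z-Vv)=G(z)-\int_0^1Vv\cdot\nabla G(z-\lambda Vv)\,d\lambda$.

Taylor's theorem for $\gamma$ gives $z(t+hv)=z-Vv+\pi(v)+\varrho(v)$. Here $\pi$ is
a polynomial with terms of degrees $2,\dots,k_\beta$, which is zero if
$\beta\leq2$, and
\[
|\pi(v)|\lesssim(h^2/b)\br v^\beta,\qquad
|\varrho(v)|\lesssim(h^\beta/b)\br v^\beta .
\]
Since $h\leq b\leq1$, the segments joining $z-Vv$, $z-Vv+\pi(v)$ and $z(t+hv)$ lie
within $C\br v^\beta$ of $z$. On them, each derivative of $G$ of positive order is
$\lesssim\br z^{-m-1}\br v^{\beta(m+1)}$. Let $M=\lceil\beta\rceil$, and note that
$(h^2/b)^M\leq h^{M+1}/b\leq h^\beta/b$. We remove $\varrho$ by the mean value
theorem and then expand in $\pi$. This gives
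\[
G(z(t+hv))=\sum_{k<M}\frac1{k!}D^kG(z-Vv)[\pi(v),\dots,\pi(v)]
+O\Bigl(\frac{h^\beta}b\br z^{-m-1}\br v^{C}\Bigr).
\]
Multiply by $K(v)p(v)$, where $p$ has bounded degree and coefficients, and
integrate. By \eqref{eq:repro} and $\pi(0)=0$, only the term $k=0$ of the sum
survives. Hence
\begin{equation}\label{eq:keyp}
\int K(v)p(v)G(z(t+hv))\,dv=p(0)G(z)+O\bigl(h^\beta b^{-1}\br z^{-m-1}\bigr).
\end{equation}
The choice $p=1$ gives \eqref{eq:key0}. For \eqref{eq:key1}, write
$\gamma'(t+hv)=p(v)+O(|hv|^{\beta-1})$ with $p$ the Taylor polynomial. Then use
\eqref{eq:keyp}, the boundedness of $G$, and $h^\beta/b\leq h^{\beta-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:first}]
\emph{The local estimator.} By \eqref{eq:ipw},
\[
\E\hat p_b(t,y)=\int_{\cS}K_h(s-t)\,
\E\Bigl[\frac{f_s(X)}{\hat f_s(X)}\varphi_b(y-Y(s))\Bigr]ds .
\]
In $L^1(dy)$, replacing $f_s/\hat f_s$ by one costs $O(\eps_f)$, and extending the
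integral to $\R^d$ costs $O(h^\beta)$ by the tail bound. Apply \eqref{eq:key0} with
$G=\varphi$ to each response and integrate over $y$. The bias in $L^1$ is then
$\lesssim h^\beta/b+\eps_f\leq\eta_b+\eps_f$. Since $|Y|\leq L$, the Cauchy--Schwarz
inequality gives
\[
\int\{\Var\hat p_b(t,y)\}^{1/2}dy\lesssim
\Bigl\{\int\br y^{m+1}\Var\hat p_b(t,y)\,dy\Bigr\}^{1/2}\lesssim(nh^db^m)^{-1/2}.
\]
For our $h$, the last expression equals $\max\{(nb^{m+d})^{-1/2},\eta_b\}$. This
proves \eqref{eq:loc}.

\emph{The mixture estimator: a basic inequality.} Write $\eta=\eta_b$ and $N=N_b$.
Integrals below are over $\cS\times\R^m$. Independently for each observation, draw
$\tilde Y$ from the density $\frac12\{\varphi_b(\cdot-Y)+g_0\}$. For a function $v$
put
\[
\mathbb L_nv=\E\bigl[\PP_n\{v(T,\tilde Y)/\hat f_T(X)\}\bigm|W_1,\dots,W_n\bigr].
\]
Then $\tilde q=\frac12(\tilde p_b+g_0)$ maximizes $\mathbb L_n\log q$ over the convex
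set of densities $\mathcal Q=\frac12(\mathcal M+g_0)$. Let $q_0=\frac12(p_b+g_0)$.
By \eqref{eq:ipw}, $\E[v(T,\tilde Y)/f_T(X)]=\int q_0v$. Replacing each response by
a nearest element of $\cN$ and using \eqref{eq:phi}, we obtain $q^*\in\mathcal Q$
with $e^{-\eta}\leq q_0/q^*\leq e^\eta$.

For $q\in\mathcal Q$ define
\[
v_q=\frac{q-q^*}{q+q^*},\qquad D_q=\int\frac{(q-q^*)^2}{q+q^*},\qquad
Z=\sup_{q\in\mathcal Q}|\mathbb L_nv_q-\E\mathbb L_nv_q| .
\]
We have $\int q^*v_q=-D_q/2$, $\int q^*v_q^2\leq D_q$ and
$\|q-q^*\|_1^2\leq2D_q$. By the Cauchy--Schwarz inequality,
\[
\Bigl|\int(q_0-q^*)v_q\Bigr|\leq2\eta D_q^{1/2},\qquad
\Bigl|\E\mathbb L_nv_q-\int q_0v_q\Bigr|
\lesssim\eps_f\Bigl(\int q_0v_q^2\Bigr)^{1/2}\lesssim\eps_fD_q^{1/2}.
\]
Since $(\tilde q+q^*)/2\in\mathcal Q$ and $\log x\leq x-1$,
\[
0\leq\mathbb L_n\log\frac{2\tilde q}{\tilde q+q^*}\leq\mathbb L_nv_{\tilde q}
\leq Z-\tfrac12D_{\tilde q}+C(\eta+\eps_f)D_{\tilde q}^{1/2}.
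\]
Together with $\|q^*-q_0\|_1\leq2\eta$, this yields
\begin{equation}\label{eq:basic}
\E\|\tilde p_b-p_b\|_1\lesssim\eta+\eps_f+(\E Z)^{1/2}.
\end{equation}

\emph{The mixture estimator: the bound on $\E Z$.} The quantity $v_q+1$ is a
$2$-Lipschitz function of $q/q^*$ that vanishes at zero. Let $\sigma_i$ be
independent random signs. We symmetrize, apply the contraction inequality
\citep[Theorem 4.12]{LT91}, and use the fact that a linear functional is extremal
at a vertex of $\mathcal M$. The constant and the bounded function $g_0/q^*$
contribute $O(n^{-1/2})$. Therefore
\[
\E Z\lesssim n^{-1/2}+\E\max_{\gamma\in\cN}|\PP_n\sigma a_\gamma|,\qquad
a_\gamma=\frac{\varphi_b(\tilde Y-\gamma(T))}{\hat f_T(X)\,q^*(T,\tilde Y)} .
\]
For $\gamma\in\cH$ we have $\varphi_b(y-\gamma(s))\lesssim b^{-m}g_0(y)$, and hence
$0\leq a_\gamma\lesssim b^{-m}$. Also $\E a_\gamma\lesssim1$, because
$q_0/q^*\leq e$. Thus $\E a_\gamma^2\lesssim b^{-m}$. If
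$|\gamma-\tilde\gamma|\leq rb$ on $\cS$ with $r\leq2$, then \eqref{eq:phi} gives
$|a_\gamma-a_{\tilde\gamma}|\leq4ra_\gamma$.

Let $r_k=2^k\eta$ for $0\leq k\leq k_0$, where $k_0$ is the first index with
$r_k\geq1$. Let $\cN_k$ be a smallest $r_kb$-net, with $\cN_0=\cN$. Link each element
of $\cN_{k-1}$ to a nearest element of $\cN_k$. By (F1) and (F2), the links of level
$k$ contribute $\lesssim r_k(x_k^{1/2}+x_k)$, where
$x_k=r_k^{-\delta}/N\leq\eta^2\leq1$. The maximum over $\cN_{k_0}$ obeys the same
bound with $k=k_0$. Hence
\[
\E Z\lesssim N^{-1/2}\sum_{k=0}^{k_0}r_k^{1-\delta/2}.
\]
The right side is $\lesssim N^{-1/2}$ if $\delta<2$, and
$\lesssim N^{-1/2}\log(eN)$ if $\delta=2$. If $\delta>2$, it is
$\lesssim N^{-1/2}\eta^{1-\delta/2}=\eta^2$. Now \eqref{eq:basic} gives
\eqref{eq:mix}.
\end{proof}

The next lemma converts these bounds into Wasserstein bounds. It is proved in
Appendix \ref{sec:lem}.

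\begin{lem}\label{lem:w1}
For probability measures $P$ and $Q$ on $\{|y|\leq L\}$ and any $J\geq0$,
\[
W_1(P,Q)\lesssim b_J+\sum_{j=0}^Jb_j\|\varphi_{b_j}*(P-Q)\|_1 .
\]
\end{lem}

Since $P_t$ is feasible in \eqref{eq:second}, the lemma and the triangle inequality
imply
\begin{equation}\label{eq:oracle}
W_1(\hat P_t,P_t)\lesssim n^{-1}+b_J+
\sum_{j=0}^Jb_j\|\check p_j(t,\cdot)-p_{b_j}(t,\cdot)\|_1 .
\end{equation}

The lower bounds share three ingredients. In all of them $A$ is independent of
$(T,X)$ and $\Gamma$ does not depend on $x$.

First, let $g(a)=\cos^2(\pi a/2)1\{|a|\leq1\}$. This is a density with a Lipschitz
square root, so
\begin{equation}\label{eq:hell}
\int\bigl(\sqrt{g(a-\epsilon)}-\sqrt{g(a)}\bigr)^2da\lesssim\min(1,\epsilon^2).
\end{equation}

Second, fix a nonzero $\zeta\in C_c^\infty((0,1)^m)$. Put
$\theta=\partial_1^d\zeta$ and $\psi=\partial_1^{d+1}\zeta$, and scale $\zeta$ so that
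$|\psi|\leq1/2$. When $1/b$ is an integer, $k$ ranges over $\{0,\dots,1/b-1\}^m$.

Third, we use a form of Assouad's argument. Let models be indexed by sign vectors
$\sigma$, drawn uniformly. Let $\sigma'$ be a draw from the posterior that is
independent of $\sigma$ given the data, and let
$\bar\sigma=\E(\sigma\mid\text{data})$. The pairs $(\sigma,\text{data})$ and
$(\sigma',\text{data})$ have the same law. So, for a metric loss,
\begin{equation}\label{eq:two}
\text{minimax risk}\geq\tfrac12\,\E\,\mathrm{loss}(P^\sigma,P^{\sigma'}).
\end{equation}
The quantity $\E|\bar\sigma_i|$ is the total variation distance between the laws of
the data given $\sigma_i=1$ and given $\sigma_i=-1$. Suppose that the divergence
between the sample laws of any two models differing in one sign is at most $c_1$.
Then convexity and Pinsker's inequality give
\begin{equation}\label{eq:post}
\E\bar\sigma_i^2\leq\E|\bar\sigma_i|\leq c_1^{1/2}.
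\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:point}]
\emph{Upper bound.} Here $b_J\asymp n^{-1/(m+d)}$, and $N_{b_j}\geq1$ for $j\leq J$.
Insert \eqref{eq:loc} into \eqref{eq:oracle}. We have
$b\eta_b=\rho_1b^{(2-m)/(2+\delta)}$ and $\eta_{b_J}\leq1$, so
\begin{equation}\label{eq:S1}
\sum_{j\leq J}b_j\eta_{b_j}\lesssim
\begin{cases}\rho_1,&m=1,\\ \rho_1\log n,&m=2,\\ b_J,&m\geq3.\end{cases}
\end{equation}
For $m=2$ this is $\lesssim b_J$, because $\delta<d$. The sum
$\sum_jb_j(nb_j^{m+d})^{-1/2}$ is geometric and $\lesssim b_J$ if $m+d>2$. If
$m=d=1$, it is $\lesssim n^{-1/2}\log n\lesssim\rho_1$.

\emph{The lower bound $\rho_1$.} This is the classical construction of
\citet{St80}. Let $A$ have independent coordinates with density $g$, and let
\begin{equation}\label{eq:locmodel}
Y(s)=A+\vartheta(s)e_1,\qquad\vartheta=0\quad\text{or}\quad
\vartheta(s)=c\ell^\beta\chi_0((s-t)/\ell),\qquad\ell=n^{-1/(2\beta+d)} .
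\end{equation}
Here $\chi_0\in C_c^\infty$ has $\chi_0(0)=\partial_1\chi_0(0)=1$. By
\eqref{eq:hell}, the squared Hellinger distance is $\lesssim c^2/n$. The two laws of
$Y(t)$ are at Wasserstein distance $c\rho_1$. Apply (F4).

\emph{The lower bound $n^{-1/(m+d)}$.} Let $1/b$ be an integer with
$b\asymp n^{-1/(m+d)}$, let $\kappa\in(0,1]$, and let
$D=[-2,3]\times[0,1]^{m-1}$. Set
\[
Y(s)=U+\{V\cdot(s-t)\}e_1 .
\]
Here $U$ has density
$|D|^{-1}\{1_D(y)+\kappa\sum_k\sigma_k\psi(y/b-k)\}$. The vector $V$ is independent
of $U$ and has a smooth radial density supported in $\{|v|\leq d^{-1/2}\}$. Let
$\nu\in C_c^\infty(\R)$ be the density of $V_1$. With $r=|s-t|$, the shift
$V\cdot(s-t)$ has density $\nu_r$ and is at most one in absolute value.

Flipping $\sigma_k$ changes the density of $Y(s)$ by $\pm2\kappa/|D|$ times the
convolution of $\psi(\cdot/b-k)$ with $\nu_r$ in the first coordinate. This change is
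supported in $[-1,2]\times[0,1]^{m-1}$, where the density is at least $1/(2|D|)$. We
apply Young's inequality, once directly and once after moving $d+1$ derivatives onto
$\nu_r$. The $L^2$ norm of the change is thus
$\lesssim\kappa b^{m/2}\min\{1,(b/r)^{d+1}\}$. Bounding the divergence by the
chi-square distance, we find that the sample divergence is
\[
\lesssim n\kappa^2b^m\int_{\R^d}\min\{1,(b/|s-t|)^{2d+2}\}\,ds
\lesssim n\kappa^2b^{m+d}\lesssim\kappa^2 .
\]
For a small constant $\kappa$, \eqref{eq:post} gives
$\PP(\sigma_k\neq\sigma_k')=(1-\E\bar\sigma_k^2)/2\geq1/4$. The function
$b\sum_k(\sigma_k-\sigma_k')\psi(y/b-k)$ has a bounded Lipschitz constant. Testing
against it shows that
$W_1(P_t^\sigma,P_t^{\sigma'})\gtrsim\kappa b^{m+1}\#\{k:\sigma_k\neq\sigma'_k\}$.
By \eqref{eq:two}, $\mathcal R_n(t)\gtrsim b$.
\end{proof}

For Theorem \ref{thm:int} we need a family of wave packets. Let $1/b$ and
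$1/(2\ell)$ be positive integers, and partition $\cT$ into cubes $Q$ of side $\ell$.
Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ with $0\leq\chi\leq1$. Put
$\chi_Q(t)=\chi((t-t_Q)/\ell)$, where $t_Q$ is the lower corner of $Q$. Let $M$ be a
positive integer such that $M=1$ or $M\leq\ell/b$. Define the set of slopes and its
size by
\[
\mathcal V=(b/\ell)\{0,\dots,M-1\}^d\subset[0,1]^d,\qquad R=M^d .
\]
For $i=(v,Q,k)$ with $v\in\mathcal V$, let
\[
\psi_i(t,y)=\chi_Q(t)\,\psi\Bigl(\frac{y-(v\cdot t)e_1}{b}-k\Bigr),
\qquad w_c=\sum_ic_i\psi_i .
\]
There are $R(2\ell)^{-d}b^{-m}$ packets. They have a common squared norm
$\|\psi_i\|_2^2\asymp\ell^db^m$, so $\sum_i\|\psi_i\|_2^2\asymp R$. At most $R$ of them
are nonzero at any point. All are supported in $\cT\times D_0$, where
$D_0=[0,d+1]\times[0,1]^{m-1}$. Although they overlap heavily, they satisfy the
following inequality, proved in Appendix \ref{sec:lem}.

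\begin{lem}\label{lem:bessel}
For all real coefficients, $\|w_c\|_2^2\lesssim\sum_ic_i^2\|\psi_i\|_2^2$, uniformly
in $b$, $\ell$ and $M$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:int}]
\emph{Upper bound.} Now $b_J\asymp\rho_2$. Integrate \eqref{eq:oracle} over $\cT$ and
use Theorem \ref{thm:first}. The terms $b_j\eta_{b_j}$ are bounded by \eqref{eq:S1}.
It remains to bound
\[
S=\sum_{b_j\geq b_*}b_j(nb_j^{m+d})^{-1/2},\qquad
S'=\sum_{b_J\leq b_j<b_*}\lambda_{b_j}b_jN_{b_j}^{-1/4}.
\]
Both $b(nb^{m+d})^{-1/2}$ and $bN_b^{-1/4}$ equal $b_*^{1+(d-\delta)/2}=\rho_3$ at
$b=b_*$. Hence $S\lesssim\rho_3$ if $m+d>2$, and
$S\lesssim n^{-1/2}\log n\lesssim\rho_1$ otherwise. For $S'$, write
$bN_b^{-1/4}=\rho_2N_b^{1/(m+\delta)-1/4}$ and note that the numbers
$N_{b_j}\geq1$ form a geometric sequence.
\begin{itemize}
\item If $m+\delta>4$, then $S'\lesssim\rho_2$.
\item If $m+\delta<4$ and $\delta\neq2$, then $S'\lesssim\rho_3$.
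\item If $m+\delta<4$ and $\delta=2$, then $m=1$ and
$S'\lesssim\rho_3\log^{1/2}n$. This is $\lesssim\rho_1$, because
$\rho_3=n^{-d/(4d-2)}$ and $\rho_1=n^{-1/4}$.
\item If $m+\delta=4$, then $S'\lesssim\rho_2\log^{3/2}n$. For $m=1$ this is
$\lesssim\rho_1=n^{-1/5}$. For $m\in\{2,3\}$ it is covered by $\ell_n$.
\end{itemize}

\emph{Lower bound.} We claim that there is a constant $c_0>0$ such that, for
$\kappa\in(0,1]$,
\begin{equation}\label{eq:claim}
\kappa b\leq\ell^\beta\quad\text{and}\quad n\kappa^2\ell^db^m\leq c_0R^2
\qquad\Longrightarrow\qquad\overline{\mathcal R}_n\gtrsim\kappa bR^{-1/2}.
\end{equation}
The theorem follows from three choices, in which $c$ is a small constant:
\begin{itemize}
\item $b=M=1$, $\ell\asymp n^{-1/(2\beta+d)}$ and $\kappa=c\ell^\beta$ give $\rho_1$;
\item $b\asymp\rho_2$, $\ell\asymp b^{1/\beta}$, $M=1$ and $\kappa=c$ give $\rho_2$;
\item $b\asymp b_*$, $\ell\asymp b^{1/\beta}$, $M=\lfloor\ell/b\rfloor$ and
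$\kappa=c$ give $\rho_3$.
\end{itemize}
In the last case $R\asymp b^{\delta-d}$, so that
$n\ell^db^m/R^2\asymp nb^{m+2d-\delta}\asymp1$ and $bR^{-1/2}\asymp\rho_3$. We prove
\eqref{eq:claim} in three steps.

\emph{Step 1: the structural functions.} Let $D=[-d,d+1]\times[0,1]^{m-1}$. For
$v\in\mathcal V$ define
\[
S_{t,v}(z)=z+\kappa b\sum_{Q,k}\sigma_{v,Q,k}\,\chi_Q(t)\,\theta(z/b-k)\,e_1 .
\]
This map changes only the first coordinate, fixes the boundary of each cell
$b(k+[0,1]^m)$, and has Jacobian
$1+\kappa\sum_{Q,k}\sigma_{v,Q,k}\chi_Q(t)\psi(z/b-k)\geq1/2$. It is therefore a
diffeomorphism of $D$ that preserves each cell. Let $A=(U,V)$ be uniform on
$D\times\mathcal V$, and set
\[
Y(t)=S_{t,V}^{-1}(U)+(V\cdot t)e_1 .
\]
To check smoothness, let $\Xi(a,u)$ solve $\Xi+a\theta(u+\Xi e_1)=0$. By the implicit
function theorem, $\Xi$ is smooth on $[-1,1]\times[0,1]^m$, and $\Xi(0,u)=0$. If $U$
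lies in no cell, then $S_{t,V}^{-1}(U)=U$. If $U$ lies in cell $k$, then
\[
S_{t,V}^{-1}(U)-U=b\,\Xi\Bigl(\kappa\sum_Q\sigma_{V,Q,k}\chi_Q(t),\ U/b-k\Bigr)e_1 .
\]
The $t$-derivatives of order $j\leq k_\beta+1$ of this expression are
$O(\kappa b\ell^{-j})$. The increment of its $k_\beta$-th derivative between $s$ and
$t$ is thus
$\lesssim\kappa b\ell^{-k_\beta}\min(1,|s-t|/\ell)
\leq\kappa b\ell^{-\beta}|s-t|^{\beta-k_\beta}$.
Since $\kappa b\leq\ell^\beta$, all responses lie in a fixed H\"older ball. By
rescaling $Y$, we may assume that this ball is $\cH$.

\emph{Step 2: no single sign can be learned.} By a change of variables, $Y(t)$ has
density
\[
\frac1{|D|R}\sum_{v\in\mathcal V}1_D(y-(v\cdot t)e_1)+\frac\kappa{|D|R}\,w_\sigma(t,y).
\]
On $D_0$ every indicator equals one and $|w_\sigma|\leq R/2$, so the density is at
least $1/(2|D|)$ there. Flipping one sign therefore gives a sample divergence
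$\lesssim n\kappa^2R^{-2}\ell^db^m\leq c_0$. By \eqref{eq:post},
$\E\bar\sigma_i^2\lesssim c_0^{1/2}$. Put $w=w_\sigma-w_{\sigma'}$. Conditional
independence and Lemma \ref{lem:bessel} give, for small $c_0$,
\[
\E\|w\|_2^2=2\sum_i\|\psi_i\|_2^2-2\E\|w_{\bar\sigma}\|_2^2
\geq2\sum_i\|\psi_i\|_2^2\,(1-C\E\bar\sigma_i^2)\gtrsim R .
\]

\emph{Step 3: from $L^2$ to Wasserstein distance.} At each point, $w_\sigma$ is a sum
of at most $R$ independent, centered and bounded terms. The same is true of
$b\nabla_yw_\sigma$, and $\sigma'$ has the same law as $\sigma$. The supports are
bounded, so
\[
\E\|w\|_4^4\lesssim R^2,\qquad\E\|\nabla_yw\|_1\lesssim R^{1/2}/b .
\]
H\"older's inequality gives
$\E\|w\|_2^2\leq(\E\|w\|_1)^{2/3}(\E\|w\|_4^4)^{1/3}$, and hence
$\E\|w\|_1\gtrsim R^{1/2}$.

Let $\|w(t,\cdot)\|_*$ be the supremum of $\int G(y)w(t,y)\,dy$ over $1$-Lipschitz
$G$. Convolution with $\varphi_\epsilon$ maps functions bounded by one to
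$C/\epsilon$-Lipschitz functions. Splitting $w$ into $w-\varphi_\epsilon*w$ and
$\varphi_\epsilon*w$, we get
\[
\|w(t,\cdot)\|_1\lesssim\epsilon\|\nabla_yw(t,\cdot)\|_1
+\epsilon^{-1}\|w(t,\cdot)\|_* .
\]
Integrate over $t$, take expectations, and let $\epsilon$ be a small constant
multiple of $b$. This gives $\E\int_{\cT}\|w(t,\cdot)\|_*\,dt\gtrsim bR^{1/2}$.
Finally, $W_1(P_t^\sigma,P_t^{\sigma'})=\kappa\|w(t,\cdot)\|_*/(|D|R)$, so
\eqref{eq:two} proves \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:q}]
All bounds are uniform in $|u|\leq L$. We have $G_{1,j}'=G_{0,j}$, and each $G_{0,j}$
satisfies the conditions of Lemma \ref{lem:key}. For $j\geq1$ both $G_{0,j}$ and
$G_{1,j}$ are Schwartz. For the latter this follows from
$G_{1,0}(z)=z+G_{1,0}(-z)$, which holds because $\varphi$ is even. Assumption
\ref{ass:dens}.1 and the inequality $|Y(t+h_jv)-Y(t)|\leq Lh_j|v|$ give
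\begin{equation}\label{eq:mass}
\E\Bigl\langle\frac{u-Y(t+h_jv)}{h_j}\Bigr\rangle^{-2}\lesssim\br v^2h_j .
\end{equation}

\emph{Nuisance error.} Drop the subscripts, and let
$\mu(s,x)=\E[\Psi(s,Y(s))\mid X=x]$. By \eqref{eq:ipw},
\[
\PP\Pi=\int_{\cS}\E\Psi(s,Y(s))\,ds+\int_{\cS}
\E\Bigl[\Bigl(\frac{f_s(X)}{\hat f_s(X)}-1\Bigr)(\mu-\hat\mu)(s,X)\Bigr]ds .
\]
Integration by parts gives
$\|(\mu-\hat\mu)(s,X)\|_{\PP,2}\leq\eps_\phi\int_{-L}^L|\partial_y\Psi(s,y)|\,dy$. The
integral of the last factor over $s$ is $O(h^{-r})$ for $j=0$ and $O(1)$ for
$j\geq1$. Since $J\lesssim\log n$, the second terms sum to
$O((h^{-r}+\log n)\eps_f\eps_\phi)$.

\emph{Smoothing bias.} By the tail bound, the first integral extends to $\R$ at a cost
of $O(h_j^\beta)$. For $r=1$, an integration by parts in $s$ gives
\[
\int\Psi_{1,j,u}(s,Y(s))\,ds=\int K_{h_j}(s-t)\,Y'(s)\,
G_{0,j}\Bigl(\frac{u-Y(s)}{h_j}\Bigr)ds .
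\]
Apply Lemma \ref{lem:key} with both scales equal to $h_j$, and use \eqref{eq:mass}
when $r=0$. For both values of $r$ we get
\[
\int\E\Psi_{r,j,u}(s,Y(s))\,ds=
\E\Bigl[Y'(t)^r\,G_{0,j}\Bigl(\frac{u-Y(t)}{h_j}\Bigr)\Bigr]+O(h_j^{\beta-r}).
\]
The errors sum to $O(h^{\beta-r})$, since $\beta>1$. The main terms telescope to
$\E[Y'(t)^r\Phi((u-Y(t))/h_J)]$. By \eqref{eq:mass}, this equals
$\Theta_r(u)+O(h_J)$, and $h_J\leq n^{-1/2}$.

\emph{The levels $j\geq1$.} By \eqref{eq:mass},
\[
\E\Psi_{r,j,u}(T,Y)^2\lesssim h_j^{-1}\int K^{(r)}(v)^2\br v^2h_j\,dv\lesssim1 .
\]
By Jensen's inequality, the upper bound on $f$ and Assumption \ref{ass:pilot}, the
same bound holds for $\E\hat\mu_{r,j,u}(T,X)^2$. The integral
$\int_{\cS}\hat\mu_{r,j,u}(s,X)\,ds$ is bounded. Thus $\PP\Pi_{r,j,u}^2\lesssim1$. Also
$|\Pi_{r,j,u}|\lesssim h_j^{-1}\lesssim n^{1/2}$ and
$|\partial_u\Pi_{r,j,u}|\lesssim n$. Applying (F2) on a grid of mesh $n^{-2}$ gives
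\[
\E\sup_u|(\PP_n-\PP)\Pi_{r,j,u}|\lesssim n^{-1/2}\log n .
\]
Summing over $1\leq j\leq J$ completes the bound on $R_r$.

\emph{The level $j=0$.} Split $K^{(r)}$ into its positive and negative parts. Since
$G_{r,0}$ is increasing, $\Pi_{r,0,u}$ becomes a signed sum of six families that are
monotone in $u$. Each has envelope
\begin{equation}\label{eq:env}
Ch^{-r}\bigl\{1+h^{-1}|K^{(r)}((T-t)/h)|\bigr\},
\end{equation}
whose $L^2$ norm is $\lesssim h^{-r-1/2}$. The stated bound follows from (F3).

\emph{Quantiles and marginal effects.} Let $E_n=\sup_u|\hat\Theta_0(u)-\Theta_0(u)|$.
If $E_n<\underline C^2$, Assumption \ref{ass:dens}.2 gives
$|\hat q_\tau(t)-q_\tau(t)|\leq E_n/\underline C$ for all $\tau\in\mathcal I$. No
monotonicity of $\hat\Theta_0$ is needed for this. By Assumption \ref{ass:dens}.1,
$\Theta_1$ is $L/\underline C$-Lipschitz and
$\Delta(\tau_1,\tau_2)=\{\Theta_1(q_{\tau_2}(t))-\Theta_1(q_{\tau_1}(t))\}/(\tau_2-\tau_1)$.
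Both rates follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The two models in \eqref{eq:locmodel} satisfy Assumption \ref{ass:dens}. Their
quantiles differ by $c\ell^\beta$, and their marginal effects differ by
$c\ell^{\beta-1}$. Part 1 follows from (F4).

For part 2, let $U$ be uniform on $[-1,1]$, let $V$ have density $g$, and let
$0<b<1/4$. Define two models, labeled $+$ and $-$, by
\[
Y(s)=\begin{cases}
U&\text{with probability }1/2,\\
b+V(s-t)&\text{with probability }1/4\pm b,\\
-b+V(s-t)&\text{with probability }1/4\mp b.
\end{cases}
\]
Both satisfy Assumption \ref{ass:dens}.2. In model $+$ we have
$\PP(Y(t)<b)=1/2-3b/4$ and $\PP(Y(t)\leq b)>1/2$, so the median is $b$. By symmetry,
it is $-b$ in model $-$. For $r=|s-t|>0$, put $g^\pm=g_r(\cdot\mp b)$. The densities
$p^\pm$ of $Y(s)$ satisfy $p^+-p^-=2b(g^+-g^-)$ and $p^++p^-\geq(g^++g^-)/2$. By
\eqref{eq:hell},
\[
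\int\bigl(\sqrt{p^+}-\sqrt{p^-}\bigr)^2\leq\int\frac{(p^+-p^-)^2}{p^++p^-}
\leq16b^2\int\bigl(\sqrt{g^+}-\sqrt{g^-}\bigr)^2\lesssim b^2\min(1,b^2/r^2).
\]
The integral over $s$ is $\lesssim b^3$. Apply (F4) with $b=cn^{-1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inf}]
Let $\Pi=\Pi_{0,0,q}$ and $\Sigma_n=h\Var(\Pi)$. Since $\Theta_0(q)=\tau$, Theorem
\ref{thm:q} gives
\[
\sqrt{nh}\{\hat\Theta_0(q)-\tau\}=\sqrt{nh}\,(\PP_n-\PP)\Pi+o_p(1).
\]
By \eqref{eq:env}, $\Sigma_n\lesssim1$. Conditioning on $(T,X)$ gives the lower bound
\[
\Sigma_n\gtrsim\int_{t+hv\in\cS}K(v)^2\,
\E\Var\Bigl[\Phi\Bigl(\frac{q-Y(t+hv)}h\Bigr)\Bigm|X\Bigr]dv .
\]
For fixed $v$, the variable in brackets differs from $1\{Y(t)\leq q\}$ by
$O(\br v^2\br{(q-Y(t))/h}^{-2})$. By \eqref{eq:mass}, this difference tends to zero
in $L^2$. Fatou's lemma and the variance condition now give $\liminf\Sigma_n>0$.

Since $|\Pi|\lesssim1/h$ and $nh\to\infty$, Lindeberg's condition holds. Moreover,
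$\Var(h\PP_n\Pi^2)\lesssim1/(nh)$ and $\PP|\Pi|\lesssim1$, so
$\hat\Sigma(q)-\Sigma_n=o_p(1)$. This proves the limit law and the coverage. By
\eqref{eq:env}, $\sup_u\hat\Sigma(u)=O_p(1)$. Together with Theorem \ref{thm:q}, this
gives $\sup_{u\in\mathcal C_n}|\Theta_0(u)-\tau|=O_p((nh)^{-1/2})$. Assumption
\ref{ass:dens}.2 turns this into the bound on the diameter.
\end{proof}

\section{Proofs of the Technical Lemmas}\label{sec:lem}

\begin{proof}[Proof of Lemma \ref{lem:w1}]
Choose a ball centered at the origin on which $\cF\varphi\geq1/2$. Let $\varrho$ be a
real, even Schwartz function with $\int\varrho=1$ whose Fourier transform is
supported in that ball. Division by $\cF\varphi$ yields Schwartz functions
$\upsilon$ and $\varsigma$ with
\[
\varrho=\varphi*\upsilon,\qquad\varrho-\varrho_2=\varphi*\varsigma,\qquad
\textstyle\int\varsigma=0 .
\]
Let $G$ be $1$-Lipschitz. After subtracting $G(0)$ and truncating, we may assume that
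$|G|\leq L$. Then
\[
G=(G-G*\varrho_{b_J})+\varphi*(G*\upsilon)
+\sum_{j=1}^J\varphi_{b_j}*(G*\varsigma_{b_j}).
\]
Here $\|G-G*\varrho_{b_J}\|_\infty\lesssim b_J$, $\|G*\upsilon\|_\infty\lesssim1$ and
$\|G*\varsigma_{b_j}\|_\infty\lesssim b_j$. Integrate against $P-Q$ and use the
symmetry of $\varphi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bessel}]
Packets with different cubes have disjoint supports, so we fix $Q$. Put
\[
F_v(y)=\sum_kc_{v,Q,k}\,\psi(y/b-k),\qquad
\tilde F_v(y)=\sum_kc_{v,Q,k}\,\zeta(y/b-k).
\]
Then $F_v=(b\partial_1)^{d+1}\tilde F_v$. The cells are disjoint, so both functions
have squared $L^2$ norm $\lesssim b^m\sum_kc_{v,Q,k}^2$. Since $\chi_Q\leq1$,
Plancherel's theorem in $y$ gives
\[
\int_Q\int w_c^2\,dy\,dt\lesssim\int\int_Q
\Bigl|\sum_{v\in\mathcal V}e^{-i\xi_1v\cdot t}\,\cF F_v(\xi)\Bigr|^2dt\,d\xi .
\]
For $\xi_1\neq0$, the functions $t\mapsto e^{-i\xi_1v\cdot t}$, $v\in\mathcal V$, are
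orthogonal on every cube of side $\Lambda=2\pi\ell/|b\xi_1|$. The cube $Q$ is covered
by $\lceil\ell/\Lambda\rceil^d$ such cubes. The inner integral is therefore at most
\[
(\ell+\Lambda)^d\sum_v|\cF F_v(\xi)|^2
\lesssim\ell^d\bigl(1+|b\xi_1|^{-2d-2}\bigr)\sum_v|\cF F_v(\xi)|^2
=\ell^d\sum_v\bigl(|\cF F_v(\xi)|^2+|\cF\tilde F_v(\xi)|^2\bigr).
\]
Integrating over $\xi$ gives a bound of order $\ell^db^m\sum_{v,k}c_{v,Q,k}^2$. Summing
over $Q$ proves the lemma.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem[Altonji and Matzkin(2005)]{AM05}
Altonji, J.G., Matzkin, R.L., 2005. Cross section and panel data estimators for
nonseparable models with endogenous regressors. Econometrica 73, 1053--1102.

\bibitem[Beran and Hall(1992)]{BH92}
Beran, R., Hall, P., 1992. Estimating coefficient distributions in random coefficient
regressions. Annals of Statistics 20, 1970--1984.

\bibitem[Bonvini and Kennedy(2022)]{BK22}
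Bonvini, M., Kennedy, E.H., 2022. Fast convergence rates for dose-response
estimation. arXiv:2207.11825.

\bibitem[Chaudhuri(1991)]{C91}
Chaudhuri, P., 1991. Nonparametric estimates of regression quantiles and their local
Bahadur representation. Annals of Statistics 19, 760--777.

\bibitem[Chernozhukov et al.(2013)]{CFM13}
Chernozhukov, V., Fern\'andez-Val, I., Melly, B., 2013. Inference on counterfactual
distributions. Econometrica 81, 2205--2268.

\bibitem[Colangelo and Lee(2020)]{CL20}
Colangelo, K., Lee, Y.-Y., 2020. Double debiased machine learning nonparametric
inference with continuous treatments. arXiv:2004.03036.

\bibitem[Dombry et al.(2023)]{DMP23}
Dombry, C., Modeste, T., Pic, R., 2023. Stone's theorem for distributional regression
in Wasserstein distance. arXiv:2302.00975.

\bibitem[Hoderlein et al.(2010)]{HKM10}
Hoderlein, S., Klemel\"a, J., Mammen, E., 2010. Analyzing the random coefficient
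model nonparametrically. Econometric Theory 26, 804--837.

\bibitem[Hoderlein and Mammen(2007)]{HM07}
Hoderlein, S., Mammen, E., 2007. Identification of marginal effects in nonseparable
models without monotonicity. Econometrica 75, 1513--1518.

\bibitem[Hoderlein and Mammen(2009)]{HM09}
Hoderlein, S., Mammen, E., 2009. Identification and estimation of local average
derivatives in non-separable models without monotonicity. Econometrics Journal 12,
1--25.

\bibitem[Imbens and Newey(2009)]{IN09}
Imbens, G.W., Newey, W.K., 2009. Identification and estimation of triangular
simultaneous equations models without additivity. Econometrica 77, 1481--1512.

\bibitem[Kennedy et al.(2017)]{K17}
Kennedy, E.H., Ma, Z., McHugh, M.D., Small, D.S., 2017. Non-parametric methods for
doubly robust estimation of continuous treatment effects. Journal of the Royal
Statistical Society B 79, 1229--1245.

\bibitem[Ledoux and Talagrand(1991)]{LT91}
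Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer.

\bibitem[Matzkin(2003)]{M03}
Matzkin, R.L., 2003. Nonparametric estimation of nonadditive random functions.
Econometrica 71, 1339--1375.

\bibitem[Mouhot and Villani(2011)]{MV11}
Mouhot, C., Villani, C., 2011. On Landau damping. Acta Mathematica 207, 29--201.

\bibitem[Niles-Weed and Berthet(2022)]{NB22}
Niles-Weed, J., Berthet, Q., 2022. Minimax estimation of smooth densities in
Wasserstein distance. Annals of Statistics 50, 1519--1540.

\bibitem[Park et al.(2026)]{PMK26}
Park, S., Moon, K.-S., Kim, H., 2026. Minimax rates for conditional generative
learning under Wasserstein loss. arXiv:2610.35490.

\bibitem[Politis and Romano(1999)]{PR99}
Politis, D.N., Romano, J.P., 1999. Multivariate density estimation with general
flat-top kernels of infinite order. Journal of Multivariate Analysis 68, 1--25.

\bibitem[Rakhlin et al.(2005)]{RPM05}
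Rakhlin, A., Panchenko, D., Mukherjee, S., 2005. Risk bounds for mixture density
estimation. ESAIM: Probability and Statistics 9, 220--229.

\bibitem[Rattey and Lindgren(1981)]{RL81}
Rattey, P.A., Lindgren, A.G., 1981. Sampling the 2-D Radon transform. IEEE
Transactions on Acoustics, Speech, and Signal Processing 29, 994--1002.

\bibitem[Sasaki(2015)]{S15}
Sasaki, Y., 2015. What do quantile regressions identify for general structural
functions? Econometric Theory 31, 1102--1116.

\bibitem[Schmidt-Hieber and Zamolodtchikov(2024)]{SZ24}
Schmidt-Hieber, J., Zamolodtchikov, P., 2024. Generative modelling via quantile
regression. arXiv:2409.04231.

\bibitem[Stone(1980)]{St80}
Stone, C.J., 1980. Optimal rates of convergence for nonparametric estimators. Annals
of Statistics 8, 1348--1360.

\bibitem[Stone(1982)]{St82}
Stone, C.J., 1982. Optimal global rates of convergence for nonparametric regression.
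Annals of Statistics 10, 1040--1053.

\bibitem[Su et al.(2019)]{SUZ19}
Su, L., Ura, T., Zhang, Y., 2019. Non-separable models with high-dimensional data.
Journal of Econometrics 212, 646--677. arXiv:1702.04625.

\bibitem[Tang and Yang(2025)]{TY25}
Tang, R., Yang, Y., 2025. Minimax optimal rates for regression on manifolds and
distributions. arXiv:2506.07504.

\bibitem[Tao(2004)]{Tao04}
Tao, T., 2004. Some recent progress on the restriction conjecture. In: Fourier
Analysis and Convexity. Birkh\"auser, 217--243.

\bibitem[Tsybakov(2009)]{Ts09}
Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer.

\bibitem[van de Geer(1996)]{vdG96}
van de Geer, S., 1996. Rates of convergence for the maximum likelihood estimator in
mixture models. Journal of Nonparametric Statistics 6, 293--310.

\bibitem[van der Vaart and Wellner(1996)]{VW96}
van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes.
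Springer.

\end{thebibliography}}

\end{document}
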